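# How Much Larger Can the Test Graph Be? An Exact Threshold for OOD Link Prediction with Message-Passing GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) is often trained on an induced subgraph and then used to predict links in the whole graph. We determine how much larger the whole graph may be. For sparse graphs sampled from any graphon bounded away from zero, the critical ratio of test size to training size is the growth constant $\alpha_r$ of $r$-colored rooted trees. Here $r$ is the number of classes that color refinement finds in the graphon. For regular graphons without features, the ratio is Otter's constant $2.9557\ldots$. Below it, and at large degree, permutation-equivariant node embeddings predict links with arbitrarily small error. At or above it, no learning algorithm can produce a local predictor that improves on the color classes. This holds for every width, aggregator and Lipschitz constant, and for pairwise as well as node embeddings. For finite $r$ we also find the depth needed below the threshold, which is $\log^* n+O(1)$ once the degree exceeds $\log n$.

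## 1 Introduction

A link predictor scores pairs of nodes by how likely they are to be joined. Networks grow, and large networks are subsampled for training. A predictor fitted on a graph $G^{\rm tr}$ with $n$ nodes is therefore commonly run on a graph $G^{\rm te}\supseteq G^{\rm tr}$ with $N>n$ nodes.

Zhou, Kutyniok and Ribeiro [1] began the theory of such out-of-distribution (OOD) tasks. Equivariant GNNs give isomorphic nodes equal embeddings [2], but large random graphs have few isomorphic nodes. The experiments in [1] show that a GNN can exploit accidental asymmetries and predict links very well on its own training graph. The theorems in [1] show that a Lipschitz message-passing network loses these asymmetries on sufficiently large dense test graphs. The size at which this is guaranteed depends on the Lipschitz constants of the trained network, so a better network might last longer.

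This leaves two questions. *Is there a test size beyond which no network can use what it learned about the training graph? If so, what is it?* We answer both for sparse graphs, in which a GNN sees a vanishing fraction of the graph from each node.

*The mechanism.* Consider two symmetric communities. The neighborhoods of two random nodes are disjoint trees, and their shapes say nothing about whether the nodes share a community. A trained network can still succeed. It can store the shapes seen in training, together with their communities, and recognize them at test time. As the graph grows, new branches hide the stored shapes.

*The threshold.* In this example, at large degree, link prediction can be almost perfect when $N=2.95\,n$. It is asymptotically no better than a random guess when $N=2.96\,n$, even if the learner is given the model and the true communities of a third of the test nodes.

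**Contributions.**

1. We prove that if $N/n\ge\alpha_r$, then the training graph is asymptotically useless to every local link predictor (Theorem 1). No smoothness is assumed. The result covers max aggregation, which [1] left open, and local pairwise methods.
2. We prove that if $N/n$ stays below $\alpha_r$, then equivariant node embeddings reach arbitrarily small error at large degree (Theorem 3). This gives the exact threshold for every graphon bounded away from zero, including those with $r=\infty$.
3. For finite $r$ we determine the necessary depth. In particular, no fixed depth withstands even 1% growth (Theorem 2 and Corollary 3).
4. We show that $\log_2(\lambda/r)+O(1)$ persistent random bits per node are necessary and sufficient to reach a ratio $\lambda\ge\alpha_r$ (Corollary 4).

Otter's constant is already known to govern correlation tests between two random trees [6, 7], and our proofs build on that work. Section 5 describes the relation.

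## 2 Preliminaries

Fix a standard probability space $(\Omega,\pi)$, a symmetric measurable graphon $W:\Omega^2\to[w_0,1]$ with $w_0>0$, and a measurable feature map $f$ on $\Omega$ with finitely many values. We also write $W$ for the operator $(Wg)(\omega)=\int W(\omega,\omega')g(\omega')\,d\pi(\omega')$. Logarithms are natural, and $\log^*x$ is the number of logarithms needed to bring $x$ down to at most $1$.

**Definition 1 (Nested random graph model).** Draw latent values $\omega_1,\dots,\omega_N$ independently from $\pi$. Give node $i$ the feature $f(\omega_i)$, and join each pair $i\ne j$ independently with probability $\rho W(\omega_i,\omega_j)$. This is $G^{\rm te}$. The training graph $G^{\rm tr}$ is its subgraph induced on $[n]$. Nodes in $[n]$ are *old*, and the others are *new*. Put
$$d=\rho n,\qquad D=\rho N,\qquad t=n/N .$$

Limits are taken as $N\to\infty$. The parameters $n$, $\rho$ and the depth $T$ may depend on $N$. All proofs are in the Appendix.

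### 2.1 Local link predictors

The *depth-$k$ view* of a node consists of the nodes within distance $k$, their features, and the edges that have an endpoint at distance less than $k$.

**Definition 2 (Predictor, learner and risk).** A *$T$-local predictor* $\eta(i,j)\in[0,1]$ is any function, possibly randomized, of the isomorphism type of the union of the depth-$T$ views of $i$ and $j$ in $G^{\rm te}$, with $i$ and $j$ marked. A *learner* maps $G^{\rm tr}$ to such a predictor. It may be randomized and may depend on $W,f,\rho,n,N$. Its *risk* is
$$R=\mathbb E\big(\eta(i,j)-W(\omega_i,\omega_j)\big)^2,$$
where $i,j$ are independent and uniform in $[N]$.

This class contains every $T$-layer message-passing GNN with any link function, with or without freshly sampled random features. It contains the pairwise networks of [1] and [4], and SEAL [3] with radius $T-1$. It does not contain methods that use global readouts or eigenvectors of $G^{\rm te}$.

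**Assumption 1 (Locality).** Throughout, $D\ge2$, $T\ge1$ and $D^T=N^{o(1)}$.

Some assumption of this kind is needed, because a predictor that sees the whole test graph can estimate $W$ from scratch.

### 2.2 Colors and colored trees

**Definition 3 (Colors, after [8]).** Let $\mathcal C$ be the smallest $\sigma$-field, modulo null sets, that makes $f$ measurable and whose bounded measurable functions are preserved by the operator $W$. Let $r=\dim L^2(\mathcal C)\in\{1,2,\dots,\infty\}$, and put
$$R_{\rm col}=\big\|W-\mathbb E[W\mid\mathcal C\otimes\mathcal C]\big\|_2^2 .$$
If $r<\infty$, the atoms of $\mathcal C$ are the *colors*, and $c(\omega)\in[r]$ is the color of $\omega$.

Colors are the classes found by color refinement, and they carry the information available to continuous message passing [9]. The number $R_{\rm col}$ is the best risk of a predictor that knows only the colors of the two nodes.

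**Definition 4 (Tree constants).** Let $a_{e,r}$ be the number of unlabeled rooted trees with $e$ edges whose non-root nodes are colored from $[r]$. Put $\alpha_r=\limsup_e a_{e,r}^{1/e}$ and $\alpha_\infty=\infty$.

The value $\alpha_1\approx2.9558$ is Otter's constant [5]. The next values are $\alpha_2\approx5.6465$ and $\alpha_3\approx8.3560$. In general $\mathrm e\,r\le\alpha_r\le4r$ (Lemma 3).

## 3 Above the threshold: the hardness of OOD link prediction

### 3.1 The training graph is forgotten

**Theorem 1.** *Let $r<\infty$ and $N\ge\alpha_r n$. Then every learner has*
$$R\ge R_{\rm col}-o(1),$$
*even if it is also given $\omega_1,\dots,\omega_n$.*

The proof shows that, even conditionally on the entire training graph, a test view reveals nothing about a fixed finite partition of $\Omega$ beyond the color of its root.

**Corollary 1.** *Suppose $f$ and the degree function $W\mathbf 1$ are constant, and $N\ge\alpha_1n$. Consider the task of distinguishing a pair conditioned to be an edge, which is then hidden in both graphs, from a pair conditioned to be a non-edge. Every learner has balanced accuracy $1/2+o(1)$.*

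**Implications for stochastic block models.** Corollary 1 applies to symmetric block models and to rotation-invariant graphons on spheres. The three-block model used in [1] has two isomorphic blocks and a third block of a different degree. It has $r=2$ and $R_{\rm col}>0$, so its sparse version has threshold $5.6465\ldots$.

### 3.2 Shallow networks fail earlier

**Theorem 2.** *Let $r<\infty$ and $N\ge(1+\gamma)n$ for a fixed $\gamma>0$. There is a constant $C=C(r,\gamma)$ such that the conclusion of Theorem 1 holds whenever $T\le\log^*N-C$ or $D^T\le(\log N)^{1/12}$.*

## 4 Below the threshold: structural node embeddings suffice

**Theorem 3.** *Let $1\le r\le\infty$ and $1\le\lambda<\alpha_r$. There is a constant $C$, and for every $\varepsilon>0$ a constant $d_0$, with the following property. If $N\le\lambda n$, $d\ge d_0$ and*
$$T\ge\log^*d+\frac{2\log\log n}{\log d}+C,\tag{1}$$
*then some learner has $\limsup R\le\varepsilon$. It outputs a deterministic, permutation-equivariant message-passing network with sum aggregation and a bilinear link function clipped to $[0,1]$. The dimension of the output embeddings depends only on $W$ and $\varepsilon$.*

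The network recognizes almost all old nodes from their enlarged neighborhoods. Each node, old or new, is then described by the stored labels of its old neighbors. This is an existence result: we do not bound the hidden width or claim that gradient descent finds the network.

**Corollary 2 (Exact threshold).** *Suppose $N/n\to\lambda\in[1,\infty)$, $d\to\infty$, and (1) eventually holds for every fixed $C$. Then*
$$\inf_{\rm learners}R\ \longrightarrow\ \begin{cases}0,&\lambda<\alpha_r,\\ R_{\rm col},&\lambda>\alpha_r.\end{cases}$$

For example, $d=\log n$ and $T=\lceil\log\log n\rceil$ meet these conditions and Assumption 1.

**Corollary 3 (Optimal depth).** *In the setting of Theorem 3, let $r<\infty$, $N/n\to\lambda'\in(1,\lambda)$ and $0<\varepsilon<R_{\rm col}$. The least depth that achieves risk $\varepsilon$ is $\Theta(\log^*n+\log\log n/\log d)$. If $d\ge\log n$, it is $\log^*n+O(1)$.*

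Positional information moves the threshold when it stays attached to the nodes.

**Corollary 4 (Persistent random bits).** *Let $r<\infty$, and append to each node's feature $b$ independent uniform bits that are the same in training and testing. The threshold becomes $\alpha_{2^br}\in[\mathrm e\,2^br,\ 4\cdot2^br]$, and $R_{\rm col}$ is unchanged.*

By Theorem 1, bits that are resampled at test time do not move the threshold.

## 5 Further Related Work

Size generalization has been studied through graphon limits [1, 10, 11] and through shifts in local structure [12]. Our results concern sparse graphs and complement the dense theory of [1]. When the views of two nodes overlap, path counts can be used to predict links [13]. Under Assumption 1 they are disjoint with high probability. Shirzad and Sutherland [14] observe that training gives a local GNN a graph-wide channel, and our theorems say how much growth that channel survives.

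Kanade, Mossel and Schramm [15] show that local algorithms cannot cluster a sparse symmetric block model. They also show that a small fraction of revealed labels suffices when the signal is strong. Their labels are attached to the test nodes. In our setting the network must locate the labeled nodes itself.

The closest technical work concerns graph alignment. Otter's constant appears there in the tree-counting algorithm of Mao, Wu, Xu and Yu [16]. Ganassali, Massoulié and Semerjian [6] diagonalized the likelihood ratio of two correlated Poisson trees and found the threshold for testing their correlation. Maier and Massoulié [7] extended this to unequal sizes, including a tree and its random subtree. Thus the threshold for testing *one pair* of trees with $r=1$ is theirs, and Lemma 2 is a colored version of this diagonalization. Our use of disjoint branches follows the dangling-tree argument [17]. The outline "initialize, boost, then match children" also appears in Cheng, Wang and Ying [18]. Chen, Ding, Gong and Li [19] use label-decorated trees to pass Otter's threshold in detection.

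Those results do not imply Theorem 1. A link predictor need not identify any node, and it may pool weak evidence over all training nodes and all parts of its view. Proposition 1 rules out all such pooling. On the positive side, we handle unobserved latent values in an arbitrary graphon and obtain the optimal depth.

## 6 Conclusions

In sparse graphon models, the asymmetries of a training graph remain usable by a GNN until the graph has grown by the factor $\alpha_r$, and no local architecture can use them afterwards. The factor depends on the graphon only through its number of colors. The threshold at small constant degree, graphons that are not bounded away from zero, and networks of bounded width remain open.

## References

[1] Y. Zhou, G. Kutyniok, B. Ribeiro. OOD link prediction generalization capabilities of message-passing GNNs in larger test graphs. NeurIPS, 2022.

[2] B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. ICLR, 2020.

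[3] M. Zhang, Y. Chen. Link prediction based on graph neural networks. NeurIPS, 2018.

[4] Z. Zhu, Z. Zhang, L.-P. Xhonneux, J. Tang. Neural Bellman-Ford networks. NeurIPS, 2021.

[5] R. Otter. The number of trees. Annals of Mathematics 49, 1948.

[6] L. Ganassali, L. Massoulié, G. Semerjian. Statistical limits of correlation detection in trees. arXiv:2209.13723.

[7] J. Maier, L. Massoulié. Asymmetric graph alignment and the phase transition for asymmetric tree correlation testing. arXiv:2504.02299.

[8] J. Grebík, I. Rocha. Fractional isomorphism of graphons. Combinatorica 42, 2022.

[9] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.

[10] N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. NeurIPS, 2020.

[11] B. Bevilacqua, Y. Zhou, B. Ribeiro. Size-invariant graph representations for graph classification extrapolations. ICML, 2021.

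[12] G. Yehudai, E. Fetaya, E. Meirom, G. Chechik, H. Maron. From local structures to size generalization in graph neural networks. ICML, 2021.

[13] A. Chung, A. Saberi, M. Austern. Statistical guarantees for link prediction using graph neural networks. arXiv:2402.02692.

[14] H. Shirzad, D. J. Sutherland. Global communication or graph-specific memory? arXiv:2610.05874.

[15] V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325.

[16] C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. STOC, 2023.

[17] L. Ganassali, L. Massoulié, M. Lelarge. Correlation detection in trees for planted graph alignment. arXiv:2107.07623.

[18] J. Cheng, Z. Wang, L. Ying. Achieving almost exact recovery in almost quadratic time: rank-based graph matching via local tree correlation tests. arXiv:2607.09087.

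[19] G. Chen, J. Ding, S. Gong, Z. Li. Detecting correlation efficiently in stochastic block models: breaking Otter's threshold in the entire supercritical regime. arXiv:2503.06464.

[20] G. Last, M. Penrose. Lectures on the Poisson Process. Cambridge University Press, 2017.

[21] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

# Appendix

Appendix A introduces the random trees that approximate views. Appendix B proves three lemmas about them. Appendix C proves the results of Section 3, and Appendix D those of Section 4. Constants $C,\beta>0$ may change between occurrences and do not depend on $n,N,d,T$.

## A Definitions and notation

### A.1 Poisson processes

Let $\Pi$ be a Poisson process with finite intensity $\Lambda$. We use the Mecke formula and the following standard facts [20].

**(P1)** The $j$th cumulant of $\int F\,d\Pi$ is $\int F^j d\Lambda$. If $|F|\le b$, Bernstein's inequality gives
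$$\Pr\Big(\int F\,d(\Pi-\Lambda)\ge z\Big)\le\exp\Big(-\frac{z^2}{2\int F^2d\Lambda+2bz/3}\Big).$$

**(P2)** The multiple integral $I(\varphi_1,\dots,\varphi_\ell)$ is the coefficient of $s_1\cdots s_\ell$ in
$$\prod_{z\in\Pi}\Big(1+\sum_js_j\varphi_j(z)\Big)\exp\Big(-\sum_js_j\int\varphi_j\,d\Lambda\Big).$$
Integrals of different orders are orthogonal. For equal orders, $\mathbb E[I(\varphi_1,\dots,\varphi_\ell)I(\psi_1,\dots,\psi_\ell)]$ is the permanent of the matrix $(\int\varphi_i\psi_j\,d\Lambda)_{i,j}$. Take all finite multisets from an orthonormal basis of $L^2(\Lambda)$, and divide each integral by $\sqrt{\prod m!}$, where $m$ runs over the multiplicities. The result is an orthonormal basis of the square-integrable functions of $\Pi$.

**(P3)** The double integral $\iint H\,d(\Pi-\Lambda)\,d(\Pi-\Lambda)$, with the diagonal included, has mean $\int H(z,z)\,d\Lambda$. Its variance is at most $2\iint H^2d\Lambda\,d\Lambda+\int H(z,z)^2d\Lambda$.

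**(P4)** Poisson processes with intensities $\Lambda$ and $\Lambda'$ are within total variation distance $\|\Lambda-\Lambda'\|_1$.

### A.2 Ideal and quenched trees

In the *ideal tree*, the children of a node with latent value $\omega$ form a Poisson process with intensity $D\,W(\omega,\omega')\pi(d\omega')$. The root is old, and every other node is independently old with probability $t$. Let $Y$ be the tree cut at depth $k$, and let $X$ be the component of the root among its old nodes.

In $X$ and $Y$ we retain only the isomorphism type and the features. For *colored* trees we retain the colors instead. Write $\mathsf P_\omega$ for the law of $(X,Y)$ given the root value $\omega$, and $p_\omega,q_\omega$ for its marginals. Their averages over $\pi$ are $\mathsf P,p,q$. A superscript gives the depth when needed.

If $r<\infty$, then after discarding a null set,
$$w_{cc'}=\int_{c(\omega')=c'}W(\omega,\omega')\,d\pi(\omega')>0$$
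depends on $\omega$ only through $c=c(\omega)$. The colored laws therefore depend only on the root color, and we write $\mathsf P_c,p_c,q_c$.

Let $\mathcal G=(G^{\rm tr},\omega_1,\dots,\omega_n)$. Given $\mathcal G$, the *quenched tree* consists of new nodes and copies of old nodes. It is generated as follows.

- The root is a copy of each $u\in[n]$ with probability $1/N$. Otherwise it is new, with latent value drawn from $\pi$.
- Every node with value $\omega$ has new children with Poisson intensity $(D-d)W(\omega,\omega')\pi(d\omega')$.
- A new node with value $\omega$ also has $\mathrm{Poisson}(\rho W(\omega,\omega_u))$ copies of each $u\in[n]$ as children.
- A copy of $u$ also has one copy of each $G^{\rm tr}$-neighbor of $u$ as a child, except its own parent.

### A.3 Approximation of views

Put $s=N^{1/4}$ and $\epsilon_N=2N^{-1/5}$. Call one or two views *good* if they are disjoint trees with at most $s$ nodes each.

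**Lemma 1.** *Let $k=O(T)$ and let $N$ be large. Take one or two distinct roots, each with its depth-$k$ view in $G^{\rm te}$ or in $G^{\rm tr}$. Record the latent value of every node and whether it is old.*

*(a) Given the root values, the views are good with probability at least $1-N^{-1/5}$.*

*(b) Given the root values, their law restricted to good outcomes is at most $1+N^{-1/3}$ times the law of independent ideal trees. For a training view we use the old component. This remains true if up to two prescribed pairs are deleted from the edge set.*

*(c) Take test views at two independent uniform roots, condition on $\mathcal G$, and record old nodes by name. The bound in (b) holds with two independent quenched trees.*

*Hence, without deletions, the total variation error is at most $\epsilon_N$ in (b), and at most $\epsilon_N$ on average over $\mathcal G$ in (c).*

*Proof.* (a) A view has expected size at most $2D^k$. If the views are not disjoint trees, there is either a path between the roots or a path from a root that closes a cycle, in each case with at most $2k$ edges. The expected number of these is $O(k^2D^{2k}/N)$. By Markov's inequality and Assumption 1, the failure probability is at most $N^{-1/4+o(1)}$.

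(b) Fix a good forest, and call its nodes of depth less than $k$ *interior*. We compare densities with respect to $\pi$ at the non-root nodes, omitting the symmetry factor of the forest, which is common to both sides. The ideal density is
$$\prod_{v\text{ non-root}}\rho N_vW(\omega_{{\rm parent}(v)},\omega_v)\prod_{v\text{ interior}}\mathrm e^{-m_v}.$$
Here $N_v=n$ for old $v$, $N_v=N-n$ for new $v$, and $m_v$ is the mean number of children of $v$.

In the graph there are at most $\prod N_v$ placements of the forest, and its edges contribute $\prod\rho W$. In addition, each node $z$ outside the forest must have no edge to an interior node. For new $z$, only interior nodes of test views count. Let $p_{vz}\le\rho$ be the probability of such a forbidden edge from $z$ to $v$. The requirements for different $z$ are independent. By Bonferroni's inequality, each holds with probability at most $\exp(-\sum_vp_{vz}+4s^2\rho^2)$.

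We have $\sum_zp_{vz}\ge m_v-(2s+4)\rho$, even after leaving out the endpoints of deleted pairs. The ratio of the densities is therefore at most $\exp(O(s^2\rho+Ns^2\rho^2))=1+N^{-1/2+o(1)}$.

(c) Use the same count. The roots have equal weights on both sides. A named old node has one placement, and the edge to its parent contributes $\rho W$ if the parent is new and $1$ if the parent is old. Pairs of old nodes are determined by $\mathcal G$ and are left out of the sums, so $m_v$ is now the mean number of Poisson children. A forest inconsistent with $\mathcal G$ has probability zero in the graph.

The total variation error is at most $N^{-1/3}$ plus the probability that the views are not good. ∎

## B Three lemmas on trees

For $r<\infty$, let $\mathcal T_k(c)$ be the set of colored rooted trees of depth at most $k$ with root color $c$. Let $e(\tau)$ be the number of edges of $\tau$. Define
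$$Z_k(t)=\sum_{\tau\in\mathcal T_k(c)}t^{e(\tau)},\qquad L^k_c(x,y)=\frac{\mathsf P^k_c(x,y)}{p^k_c(x)\,q^k_c(y)} .$$
The first quantity does not depend on $c$.

**Lemma 2 (Colored version of [6, 7]).** *There are orthonormal bases $(f_\tau)$ of $L^2(p_c^k)$ and $(g_\tau)$ of $L^2(q_c^k)$, indexed by $\mathcal T_k(c)$, such that*
$$\mathbb E_{\mathsf P_c^k}[f_\tau(X)g_{\tau'}(Y)]=t^{e(\tau)/2}\,\mathbf 1\{\tau=\tau'\}.$$
*For fixed $k$ and $\tau$, each moment of $f_\tau$ and $g_\tau$ is bounded uniformly over $d\ge1$. Moreover, $\mathbb E_{\mathsf P_c^k}L^k_c=Z_k(t)$.*

*Proof.* For $k=0$ take the constant $1$. Suppose the bases exist at depth $k$. A tree of depth $k+1$ is determined by its root color and the multiset of subtrees at the root's children. For $X$ and $Y$ these multisets are Poisson processes $\xi$ and $\zeta$, with intensities
$$\mu=d\sum_{c'}w_{cc'}p^k_{c'},\qquad\nu=D\sum_{c'}w_{cc'}q^k_{c'} .$$
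For $\sigma\in\mathcal T_k(c')$ put $\varphi_\sigma=f_\sigma/\sqrt{dw_{cc'}}$ and $\psi_\sigma=g_\sigma/\sqrt{Dw_{cc'}}$, extended by zero to other root colors. These are orthonormal bases of $L^2(\mu)$ and $L^2(\nu)$.

Let $\tau$ have child subtrees $\sigma_1,\dots,\sigma_\ell$. Define $f_\tau$ and $g_\tau$ as the normalized multiple integrals of $(\varphi_{\sigma_j})_j$ and $(\psi_{\sigma_j})_j$. By (P2) they form orthonormal bases.

Both are also multiple integrals for the single Poisson process of all children of the root, if we set $\varphi_\sigma=0$ on new children. For that process, the inner product of $\varphi_\sigma$ and $\psi_{\sigma'}$ is $t^{(e(\sigma)+1)/2}\mathbf 1\{\sigma=\sigma'\}$. The permanent formula gives the stated correlations, since $e(\tau)=\sum_j(e(\sigma_j)+1)$.

Taking the logarithm of the generating function in (P2) shows that $f_\tau$ is a fixed polynomial in the variables
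$$\int\varphi_{\sigma_j}\,d(\xi-\mu)\qquad\text{and}\qquad\int\prod_{j\in J}\varphi_{\sigma_j}\,d\xi\quad(|J|\ge2).$$
By (P1), each nonzero cumulant of such a variable is the $\mu$-integral of a product of at least two functions $\varphi_\sigma$. The measure has mass at most $d$, and each factor carries $d^{-1/2}$. These cumulants are therefore bounded, by induction and Hölder's inequality. The same argument applies to $g_\tau$.

Finally, $\mathbb E_{\mathsf P^k_c}L^k_c$ is the squared Hilbert–Schmidt norm of the operator $g\mapsto\mathbb E[g(Y)\mid X]$, computed in the bases of normalized indicators. In the bases above, this norm is $Z_k(t)$. ∎

**Lemma 3.** *We have $a_{e,r}\le(4r)^e$ and $\mathrm e\,r\le\alpha_r\le4r$. If $t\le1/\alpha_r$, then $Z_k(t)\le32$ for all $k$. If $t\le1/(1+\gamma)$, then $Z_k(t)\le\log N$ for all $k\le\log^*N-C(r,\gamma)$.*

*Proof.* There are at most $4^e$ plane trees with $e$ edges, and there are $(e+1)^e$ labeled rooted trees. Hence $r^e(e+1)^e/(e+1)!\le a_{e,r}\le(4r)^e$, which gives the first claims.

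Decomposing a tree at its root gives $Z_0=1$ and
$$Z_{k+1}(t)=\exp\Big(r\sum_{j\ge1}\frac{t^j}{j}Z_k(t^j)\Big).$$
For $t<1/\alpha_r$, the limit $Z=\lim_kZ_k(t)$ is finite and satisfies $Z\ge\exp(rtZ)\ge(rtZ)^2/2$. Thus $Z\le2/(rt)^2$. Letting $t\uparrow1/\alpha_r$ and using monotone convergence gives the bound $32$.

For the last claim, put $A=\max\{1,r\log(1+1/\gamma)\}$. The recursion gives $Z_{k+1}\le\exp(AZ_k)$. Since $2A\le\mathrm e^A$, the numbers $z_k=2AZ_k$ satisfy $z_{k+1}\le\exp(z_k)$. We may take $C=2+\log^*(2A)$. ∎

The next lemma allows $r=\infty$ and concerns trees that carry only features.

**Lemma 4 (Colors are observable).** *Let $g$ be bounded and $\mathcal C$-measurable, and let $\delta>0$. There is a depth $k$ such that, for all large $d$, some function $\hat g$ satisfies $\mathbb E|\hat g(X)-g(\omega)|\le\delta$, where $\omega\sim\pi$ is the root value. If $r<\infty$, the root color can be estimated at a fixed depth with error probability at most $\mathrm e^{-\beta d}$. The same statements hold for $Y$.*

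*Proof.* Consider all bounded $g$ that have the first property for every $\delta$. Estimates can be clipped to $[-\|g\|_\infty,\|g\|_\infty]$, so these functions form an algebra. It contains the functions of $f$ and is closed under bounded $L^1$ limits. It is therefore $L^\infty$ of some $\sigma$-field.

The algebra is also closed under $W$. Indeed, the sum of $\hat g/d$ over the child subtrees estimates $Wg$ with mean error at most $\delta+\|g\|_\infty/\sqrt d$. So the $\sigma$-field contains $\mathcal C$.

Let $r<\infty$. Two colors differ in their feature or in their row $(w_{cc'})_{c'}$, since otherwise merging them would contradict the minimality of $\mathcal C$. Estimate the children's colors with a small constant error probability $\delta$. The numbers of children with each estimated color are Poisson, with means within $\delta d$ of $dw_{cc'}$. Among colors with the observed feature, choose the one whose row is nearest to these counts divided by $d$. Poisson tail bounds give the claim. For $Y$, replace $d$ by $D$. ∎

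## C Proofs of the hardness results

Here $r<\infty$ and all trees are colored. Put
$$\Xi=\max_{k\le T,\ c}\mathsf P_c^k\big(L_c^k>N^{1/20}\big),\qquad\delta=\Xi+N^{-1/20}.$$

### C.1 Preparation

Let $x_u^k$ be the tree of non-backtracking walks of length at most $k$ from $u$ in $G^{\rm tr}$. It equals the training view of $u$ when that view is a tree.

Let $K(x,\cdot)$ be the ideal conditional law of $Y$ given $X=x$. It attaches Poisson new children, with independent ideal subtrees, to the nodes of $x$ of depth less than $k$. For $g:\Omega\to[0,1]$ define the signed measure
$$\Delta_k(g)=\frac1N\sum_{u\le n}g(\omega_u)K(x_u^k,\cdot)-t\int g(\omega)\,q^k_{c(\omega)}\,d\pi(\omega).$$

**Lemma 5.** *Uniformly over deterministic $g$ and $k\le T$, we have $\mathbb E\|\Delta_k(g)\|_1\le C\delta$.*

*Proof.* Splitting $g$ into $r$ parts, we may assume it is supported on one color $c$. Write $L=L^k_c$ and $M=N^{1/20}$. Since $\sum_xp_c(x)L(x,y)=1$, the density of $\Delta_k(g)$ with respect to $q_c$ is
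$$\frac1N\sum_{u\le n}\Big(g(\omega_u)L(x_u^k,y)-\mathbb E[g(\omega)L(X,y)]\Big),$$
where $(\omega,X)$ is ideal.

The function $x\mapsto\sum_yq_c(y)(L(x,y)-M)_+$ takes values in $[0,1]$ and has $p_c$-mean at most $\Xi$. By Lemma 1, replacing $L$ by $\min(L,M)$ therefore changes the density by at most $2\Xi+\epsilon_N$ in expected $L^1(q_c)$ norm.

After this replacement the summands are bounded by $M$. For $u\ne u'$, the pairs $(\omega_u,x^k_u)$ and $(\omega_{u'},x^k_{u'})$ are within total variation $\epsilon_N$ of independent ideal pairs. For each $y$, the density thus has second moment at most $M^2(N^{-1}+2\epsilon_N)\le5N^{-1/10}$. Take square roots and integrate over $y$. ∎

### C.2 Conditioning on the whole training graph

**Proposition 1.** *Fix a finite partition $\mathcal P$ of $\Omega$ that refines the colors. Let $i,j$ be independent uniform nodes. Record the cells of $\omega_i,\omega_j$ and the colored depth-$T$ test views of $i,j$. The conditional law of this record given $\mathcal G$ is within expected total variation*
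$$O\big(TD^{2T}\sqrt\delta\big)$$
*of two independent, disjoint samples from the law $(a,y)\mapsto\pi(a)\,q^T_{c(a)}(y)$. Here $c(a)$ is the color of the cell $a$.*

*Proof.* We may assume $\delta\le1$. By Lemma 1(c), it suffices to treat one quenched tree.

Fix $\mathcal G$. For $0\le\ell\le T$, let $H_\ell$ follow the quenched rules with one change: a new node generated at depth at least $\ell$ receives an independent ideal subtree. Then $H_T$ is the quenched tree. We compare these processes through the root's cell and the colored tree.

Let $\ell<T$. The processes $H_\ell$ and $H_{\ell+1}$ agree with the quenched tree down to depth $\ell$, and they treat old nodes at depth $\ell$ identically. Consider a new node at depth $\ell$ with value $\omega$, and put $k=T-\ell-1$. In both processes its child subtrees form a Poisson process. The intensity in $H_\ell$ is
$$D\int W(\omega,\omega')\,q^k_{c(\omega')}\,d\pi(\omega').$$
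The intensity in $H_{\ell+1}$ is
$$(D-d)\int W(\omega,\omega')\,q^k_{c(\omega')}\,d\pi(\omega')+\rho\sum_{u\le n}W(\omega,\omega_u)K(x_u^k,\cdot).$$
Their difference is $D\,\Delta_k(W(\omega,\cdot))$.

Put $m=\delta^{-1/2}$. If there are at most $m$ nodes of depth less than $\ell$, the values of the new nodes at depth $\ell$ have conditional intensity at most $mD\pi$. Couple their subtrees separately using (P4). This gives
$$d_{\rm TV}(H_\ell,H_{\ell+1})\le\Pr\big(|H_T|>m\mid\mathcal G\big)+mD^2\int\|\Delta_k(W(\omega,\cdot))\|_1\,d\pi(\omega).$$
By Lemma 1(c) and Markov's inequality for the size of a view, the first term has expectation at most $2D^T/m+\epsilon_N$. By Lemma 5, the second has expectation at most $CmD^2\delta$. Both are $O(D^{2T}\sqrt\delta)$.

In $H_0$, the law of the tree on the event that the root lies in cell $a$ is exactly $\pi(a)q^T_{c(a)}+\Delta_T(\mathbf 1_a)$. Apply Lemma 5 to each cell, and sum over $\ell$. ∎

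### C.3 Proofs of Theorems 1 and 2 and Corollary 1

We first check that the error in Proposition 1 tends to zero. Lemma 2 and Markov's inequality give $\Xi\le Z_T(t)N^{-1/20}$. In Theorem 1, and in the first case of Theorem 2, Lemma 3 then gives $\delta\le N^{-1/20+o(1)}$. By Assumption 1, the error is at most $N^{-1/40+o(1)}$.

In the second case of Theorem 2, use $L^k_c(x,y)\le1/p^k_c(x)$. There are at most $2(4r)^E$ trees with a given root color and at most $E$ edges. Taking $E=\sqrt{\log N}$ gives
$$\Xi\le\frac{2D^T}{E}+2(4r)^EN^{-1/20}.$$
The error is then $O(TD^{5T/2}(\log N)^{-1/4})=O(T(\log N)^{-1/24})$. This tends to zero because $T=O(\log\log N)$.

Now put $W_{\mathcal P}=\mathbb E[W\mid\mathcal P\otimes\mathcal P]$. The prediction is a function of $\mathcal G$, the two views and independent randomness. Under the comparison law in Proposition 1, given all of these, the two cells are independent and follow $\pi$ conditioned on the root colors. Therefore
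$$R\ge\big\|W_{\mathcal P}-\mathbb E[W\mid\mathcal C\otimes\mathcal C]\big\|_2^2-2\|W-W_{\mathcal P}\|_1-o(1),$$
uniformly over learners. Refining $\mathcal P$ proves both theorems. ∎

In Corollary 1 we have $r=1$. Conditioning $(i,j)$ to be a non-edge changes the original law by $O(\rho)+O(1/N)$ in total variation. Up to the same error, conditioning it to be an edge and hiding that edge reweights the original law by $W(\omega_i,\omega_j)/\mathbb EW$. Replacing this weight by $W_{\mathcal P}/\mathbb EW$ costs at most $\|W-W_{\mathcal P}\|_1/w_0$.

Under the comparison law the cells are independent of $\mathcal G$ and the views, so this reweighting does not change the law of the prediction. Refining $\mathcal P$ proves the corollary. ∎

## D Proofs of the positive results

Here $N\le\lambda n$ with $\lambda<\alpha_r$, and $d$ is large. A *test of level $\theta$* is a set $\mathcal A$ of pairs of trees of a given depth with
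$$\mathsf P(\mathcal A)\ge\tfrac12,\qquad(p\otimes q)(\mathcal A)\le\theta .$$
Trees carry only features unless stated otherwise.

Consider the ideal pair of depth $k+1$ with root value $\omega$. Let $\xi,\zeta$ be the Poisson processes of child subtrees of $X,Y$, and let $\mu_\omega,\nu_\omega$ be their intensities. Each old child contributes a subtree to both. Let $\kappa_\omega$ be the intensity of these pairs. Since $w_0\le W\le1$,
$$\mu_\omega\le d\,p^k,\qquad\nu_\omega\le\lambda d\,q^k,\qquad w_0d\,\mathsf P^k\le\kappa_\omega\le d\,\mathsf P^k.\tag{2}$$

### D.1 One layer exponentiates the strength of a test

**Lemma 6.** *For every $\gamma>0$ there are $\beta,M_0>0$, depending only on $\gamma$ and $\lambda$, with the following property. Let $d\ge d_1(B,\gamma,\lambda)$ and $M_0\le M\le d^{1/10}$. Suppose a function $h$ on pairs of depth-$k$ trees satisfies*
$$\int h\,d\kappa_\omega\ge\gamma d\ \text{ for all }\omega,\qquad\mathbb E_{p\otimes q}h^2\le\frac1M,\qquad\mathbb E_{p\otimes q}h^4\le B,\qquad\mathbb E_{\mathsf P}h^4\le B .$$
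*Then there is a test $\mathcal A$ of depth $k+1$ and level $\mathrm e^{-\beta M}$ with $\mathsf P(\mathcal A)\ge0.7$. The same holds for colored trees.*

*Proof.* We first build a test that knows the root value $\omega$. Dropping the subscripts on the intensities, put
$$F(y)=\int h(x,y)\,d(\xi-\mu)(x),\qquad S=\int F\,d(\zeta-\nu),\qquad b=d^{7/8}.$$
Let $\mathcal A_\omega$ be the event that
$$S\ge\frac{\gamma d}2,\qquad\int F^2d\nu\le\frac{50\lambda d^2}M,\qquad\int F^4d(\nu+\zeta)\le b^4 .$$

*Correlated trees.* Apply (P3) to the process of all children, with kernel $H(z,z')=\mathbf 1\{z\text{ is old}\}\,h(X_z,Y_{z'})$. By (2), $S$ has mean at least $\gamma d$ and variance at most $2\lambda d^2/M+d\sqrt B$. For large $M_0$ and $d$, the first condition fails with probability at most $0.04$. The second fails with probability at most $0.02$, because $\mathbb E\int F^2d\nu\le\lambda d^2/M$.

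For the third condition, (P1) and Cauchy–Schwarz give
$$\mathbb EF(y)^4\le(1+3d)\int h(x,y)^4d\mu(x).$$
Hence $\mathbb E\int F^4d\nu=O(Bd^3)$. Adding an old child $z$ changes $F(Y_z)$ by $h(X_z,Y_z)$, and adding a new child leaves $F$ unchanged. The Mecke formula therefore gives $\mathbb E\int F^4d\zeta\le8\,\mathbb E\int F^4d\nu+8Bd$. The third condition fails with probability $O(Bd^{-1/2})$. Thus $\mathsf P_\omega(\mathcal A_\omega)\ge0.9$.

*Independent trees.* Condition on a value of $\xi$ that satisfies the second condition, and put $\bar F=F\mathbf 1\{|F|\le b\}$. On $\mathcal A_\omega$ we have $F=\bar F$ at every point of $\zeta$, and
$$\int|F-\bar F|\,d\nu\le b^{-3}\int F^4d\nu\le b\le\gamma d/4 .$$
So $\int\bar F\,d(\zeta-\nu)\ge\gamma d/4$ on $\mathcal A_\omega$. By (P1),
$$(p_\omega\otimes q_\omega)(\mathcal A_\omega)\le\exp\big(-\beta\min\{M,d^{1/8}\}\big)=\mathrm e^{-\beta M}=:\theta .$$

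*Removing knowledge of $\omega$.* The tree $X$ is obtained from $Y$ by keeping each non-root node with probability $t$ and taking the component of the root. Thus $\mathsf P_\omega(x,y)=q_\omega(y)J(y,x)$ for a kernel $J$ that does not depend on $\omega$. The likelihood ratios $L_\omega=\mathsf P_\omega/(p_\omega\otimes q_\omega)$ and $L=\mathsf P/(p\otimes q)$ consequently satisfy
$$L(x,y)=\frac{J(y,x)}{p(x)}=L_\omega(x,y)\,\frac{p_\omega(x)}{p(x)} .$$
Splitting according to $\mathcal A_\omega$ gives $\mathsf P_\omega(L_\omega<0.1/\theta)\le0.1+0.1$. Also $\mathsf P_\omega(p_\omega(X)<0.1\,p(X))\le0.1$. Therefore $\mathcal A=\{L\ge0.01/\theta\}$ has $\mathsf P(\mathcal A)\ge0.7$. Markov's inequality gives $(p\otimes q)(\mathcal A)\le100\,\theta$. Halve $\beta$ and enlarge $M_0$ to finish. ∎

### D.2 A test of level $n^{-5}$

**Step 1: any constant level at constant depth.** Fix $\theta_0>0$, and let $M$ be a large constant.

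Suppose $r<\infty$. Since $\lambda<\alpha_r$, the series $\sum_ea_{e,r}\lambda^{-e}$ diverges. So there are a depth $k$ and a finite set $\mathcal F\subset\mathcal T_k(1)$ with $M_{\mathcal F}:=\sum_{\tau\in\mathcal F}t^{e(\tau)}\ge M$ for every $t\ge1/\lambda$. On pairs of colored trees with root color $1$, define
$$h(x,y)=M_{\mathcal F}^{-1}\sum_{\tau\in\mathcal F}t^{e(\tau)/2}f_\tau(x)g_\tau(y),$$
and put $h=0$ elsewhere. By Lemma 2, $\int h\,d\kappa_\omega=dw_{c(\omega),1}$ and $\mathbb E_{p\otimes q}h^2\le1/M$. Both fourth moments are bounded uniformly in $d$. For large $M$, Lemma 6 gives a colored test of level $\theta_0/2$ and $\mathsf P$-probability at least $0.7$.

Replace every color by its estimate from Lemma 4, at the cost of a fixed number of extra layers. The expected number of wrong estimates in the two trees is at most $4D^{k+1}\mathrm e^{-\beta d}$. For large $d$ we obtain a test of level $\theta_0$ that uses only features.

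Suppose instead that $r=\infty$. Choose a $\mathcal C$-measurable partition into $m\ge2M$ cells with positive masses $\pi_a$. Lemma 4 gives fixed-depth estimates $\hat a(X)$ and $\hat a'(Y)$ of the root's cell, each with error probability at most $\min_a\pi_a/4$. Put
$$h(x,y)=\frac{\mathbf 1\{\hat a(x)=\hat a'(y)\}}{m\,\pi_{\hat a(x)}} .$$
This function is nonnegative and bounded, with $\mathbb E_{\mathsf P}h\ge1/2$ and $\mathbb E_{p\otimes q}h^2\le2/m$. By (2) and Lemma 6, we again obtain a test of level $\theta_0$.

**Step 2: level $d^{-5}$.** Given a test $\mathcal A$ of level $\theta$, apply Lemma 6 with $h=\mathbf 1_{\mathcal A}$, $\gamma=w_0/2$ and $B=1$. One more layer gives level $\exp(-\beta\min\{1/\theta,d^{1/10}\})$.

Choose $\theta_0$ small enough that this step replaces $z=\theta^{-1/2}$ by at least $\mathrm e^z$ whenever $1/\theta_0\le1/\theta\le d^{1/10}$. After at most $\log^*d+1$ steps, the level is at most $\exp(-\beta d^{1/10})\le d^{-5}$.

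**Step 3: level $n^{-5}$.** Let $\mathcal A$ have level $\theta\le d^{-5}$, and put $\ell=\lfloor w_0d/4\rfloor$. For two trees that are one layer deeper, join a child of the first root to a child of the second if their subtrees form a pair in $\mathcal A$. Let $\mathcal A'$ and $\mathcal A^+$ be the events that this bipartite graph has a matching of size $\ell$ and $\ell+2$, respectively.

Counting matchings with the Mecke formula and (2) gives, for all $\omega,\omega'$,
$$(p_\omega\otimes q_{\omega'})(\mathcal A')\le(\lambda d^2\theta)^\ell\le\theta^{\ell/2}.$$
Under $\mathsf P_\omega$, the old children whose own pair of subtrees lies in $\mathcal A$ form a matching. Their number is Poisson with mean at least $w_0d/2$. Hence $\mathsf P_\omega(\mathcal A^+)\ge1-\mathrm e^{-\beta d}$, and $\mathcal A'$ is again a test.

Each repetition multiplies $\log(1/\theta)$ by at least $\ell/2\ge\sqrt d$. After $\lceil2\log\log n/\log d\rceil$ repetitions, the final events satisfy
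$$\sup_{\omega,\omega'}(p_\omega\otimes q_{\omega'})(\mathcal A')\le n^{-5},\qquad\mathsf P(\mathcal A^+)\ge1-\mathrm e^{-\beta d}.\tag{3}$$
Their depth $k_*$ is at most $T-1$ if the constant in (1) is large enough. If a pair lies in $\mathcal A^+$ and we delete at most one branch at each root, the remaining pair lies in $\mathcal A'$.

### D.3 Recognizing old nodes

The learner stores the depth-$k_*$ training view $x_u$ of every $u\in[n]$ for which this view is a tree with at most $s$ nodes. Let $y_v$ be the depth-$k_*$ tree of non-backtracking walks from $v$ in $G^{\rm te}$. Say that a stored $u$ *matches* $v$ if $(x_u,y_v)\in\mathcal A^+$.

**Lemma 7.** *Fix $v\in[N]$. With probability at least $1-\mathrm e^{-\beta d}-o(1)$, the set of nodes that match $v$ is $\{v\}$ if $v$ is old, and is empty if $v$ is new.*

*Proof.* By Lemma 1 and (3), an old node is stored and matches itself with the stated probability. It remains to exclude other matches. By Lemma 1(a), we may assume that the depth-$3k_*$ test view of $v$ is a tree with at most $s$ nodes.

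Suppose $u\ne v$ matches $v$. If the training view of $u$ meets the depth-$k_*$ test view of $v$, then both lie in that larger tree. Delete the first and last edges of the path from $v$ to $u$. This removes at most one branch at each root and makes the two views disjoint.

In all cases, then, deleting at most one pair at $u$ and one pair at $v$ leaves two good views that form a pair in $\mathcal A'$. For fixed $u$ and fixed deleted pairs, Lemma 1(b) and (3) bound the probability of this by $2n^{-5}$. There are at most $nN^2$ choices, and $N\le\lambda n$. ∎

### D.4 Proof of Theorem 3

In this subsection, $o(1)$ denotes a term whose limit superior in absolute value, as $N\to\infty$, can be made arbitrarily small by increasing $d_0$.

**The network.** Choose a real step kernel $\Gamma$ on a finite partition $\mathcal P$ such that the operator product $W\Gamma W$ satisfies
$$\|W\Gamma W-W\|_2^2\le\varepsilon/2 .$$
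To obtain it, invert $W$ on finitely many eigenfunctions with nonzero eigenvalues and approximate the resulting kernel in $L^2$. We also regard $\Gamma$ as a matrix indexed by cells.

The learner draws $(\hat\omega_1,\dots,\hat\omega_n)$ from the posterior law of $(\omega_1,\dots,\omega_n)$ given $G^{\rm tr}$. It labels $u$ with the cell $a_u$ of $\hat\omega_u$. A test node $v$ outputs the unit vector $z_v=\mathbf e_{a_u}$ if exactly one stored $u$ matches it, and $z_v=0$ otherwise. The embeddings and the link function are
$$\Theta_i=\frac1d\sum_{v\sim i}z_v,\qquad\eta(i,j)=\operatorname{clip}_{[0,1]}\big(\Theta_i^\top\Gamma\,\Theta_j\big).$$

Sum aggregation with suitable message and update functions computes $k_*$ rounds of color refinement in $k_*$ layers [21]. The result encodes the tree of all walks from $v$. This determines $y_v$, by successively removing the branches that backtrack. So $z_v$ is computed in $k_*$ layers, and $\Theta_i$ in one more. Only finitely many inputs occur on graphs with $N$ nodes, so all message and update functions can be realized by ReLU networks.

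**Concentration of the embeddings.** Let $A$ be the adjacency matrix of $G^{\rm te}$. Bernstein's inequality and a union bound over $4^N$ choices show that, with probability tending to one,
$$\Big|\sum_{u\in U,\,v\in V}\big(A_{uv}-\rho W(\omega_u,\omega_v)\big)\Big|\le CN\sqrt D\quad\text{for all }U,V\subseteq[N].\tag{4}$$
Put $\Theta_i^*=n^{-1}\sum_{u\le n}W(\omega_i,\omega_u)\mathbf e_{a_u}$. We claim that, for uniform $i$,
$$\mathbb E\|\Theta_i-\Theta_i^*\|_1=o(1).\tag{5}$$

The nodes $v$ at which the conclusion of Lemma 7 fails contribute at most $\frac2{Nd}\sum_{v\text{ fails}}\deg(v)$ to the average error. This has expectation $o(1)$ by Cauchy–Schwarz, since $\mathbb E\deg(v)^2=O(d^2)$.

For the remaining error, fix a cell $a$ and apply (4) with $V=\{u\le n:a_u=a\}$. Take $U$ to be the set of rows where the discrepancy is positive, and then the set where it is negative. The average error in coordinate $a$ is $O(d^{-1/2})$. The event that (4) fails contributes $o(1)$, again by Cauchy–Schwarz. This proves (5).

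The vectors $\Theta_i^*$ are bounded, and the link function is bounded and continuous. Clipping cannot increase the error. So it suffices to show that the expected average of
$$E_{ij}=\Big(\frac1{n^2}\sum_{u,v\le n}W(\omega_i,\omega_u)\,\Gamma(\hat\omega_u,\hat\omega_v)\,W(\omega_v,\omega_j)-W(\omega_i,\omega_j)\Big)^2$$
over $[N]^2$ is at most $\varepsilon/2+o(1)$.

**The posterior sample has the right edge probabilities.** Let $\mathbf W$ and $\hat{\mathbf W}$ be the $n\times n$ matrices obtained by evaluating $W$ at the true and the sampled values. Matrix norms and inner products below are averages over the entries.

The pairs $(\omega,G^{\rm tr})$ and $(\hat\omega,G^{\rm tr})$ have the same law, so (4), restricted to $[n]$, holds for both with probability tending to one. On that event, the sum of $\mathbf W-\hat{\mathbf W}$ over any rectangle is $O(n^2d^{-1/2})$.

Let $W'$ be a $[0,1]$-valued step graphon with $m$ cells, and define $\mathbf W',\hat{\mathbf W}'$ in the same way. Each of these matrices is constant on $m^2$ rectangles, so $\langle\mathbf W-\hat{\mathbf W},\mathbf W'-\hat{\mathbf W}'\rangle=O(m^2d^{-1/2})$. Hence
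$$\|\mathbf W-\hat{\mathbf W}\|_2^2\le O(m^2d^{-1/2})+\|\mathbf W-\mathbf W'\|_1+\|\hat{\mathbf W}-\hat{\mathbf W}'\|_1 .$$
The last two terms each have expectation at most $\|W-W'\|_1+1/n$. Choosing first $W'$ and then $d_0$ gives $\mathbb E\|\mathbf W-\hat{\mathbf W}\|_2^2=o(1)$.

**Old pairs.** Since $\Gamma$ is bounded, we may now replace every $\omega$ by $\hat\omega$ in the average of $E_{ij}$ over $[n]^2$, at expected cost $o(1)$. Unconditionally, the values $\hat\omega_u$ are independent with law $\pi$. By the law of large numbers, the resulting expectation tends to $\|W\Gamma W-W\|_2^2\le\varepsilon/2$.

**All pairs.** Replace $W$ by a step graphon $W'$ in the definition of $E_{ij}$. This changes the expected averages over $[n]^2$ and $[N]^2$ by $O(\|W-W'\|_1+1/n)$, with a constant that depends only on $\Gamma$.

After the replacement, $E_{ij}$ is bounded and depends on $i,j$ only through their $W'$-cells. The cell frequencies in $[n]$ and in $[N]$ have the same limits, so the two averages agree asymptotically. Since $W'$ can be arbitrarily close to $W$, we obtain $R\le\varepsilon/2+o(1)$. ∎

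### D.5 Proofs of Corollaries 2–4

For Corollary 2, Theorems 1 and 3 give everything except the upper bound $R_{\rm col}$ when $\lambda>\alpha_r$. In that case $r<\infty$. Estimate the two colors using Lemmas 1 and 4, and output the corresponding value of $\mathbb E[W\mid\mathcal C\otimes\mathcal C]$.

For Corollary 3, Theorem 2 requires both $T>\log^*N-C$ and $T>\log\log N/(12\log D)$. Condition (1) gives the matching upper bounds, since $\log^*d\le\log^*n$ and $D\le\lambda d$.

For Corollary 4, take the latent space $\Omega\times\{0,1\}^b$. Its color $\sigma$-field contains $\mathcal C$ and the bits. The $\sigma$-field that these generate is preserved by $W$, because $W$ averages over the bits. So there are exactly $2^br$ colors, and $R_{\rm col}$ is unchanged. Apply Theorems 1 and 3 and Lemma 3. ∎
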